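# Relation between the rectangular T-congruence Sylvester equation and the multiterm Sylvester equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{n\times m}$ with $m\ne n$, the T-congruence Sylvester equation $AX+X^{\mathrm T}B=C$ is overdetermined or underdetermined, and one asks for its least-squares or minimum-norm solution. Satake et al. transformed the equation, under suitable conditions, into a generalized Sylvester equation with two terms; their transformations, however, need not preserve these solutions. We show that computing either solution is equivalent to solving arbitrary nonsingular multiterm Sylvester equations with any fixed number of terms. In particular, if one of these problems can be solved in cubic time, up to factors polylogarithmic in the dimension, condition number and accuracy, then all can. The same holds for the least-squares problem of the ordinary Sylvester equation. Two unconditional obstructions are also given. First, within a class of finite transformations that respect direct sums, the least-squares solution cannot in general be obtained from two-term equations. Second, there are equations with condition number $O(n)$ for which every choice in the transformation of Satake et al. for $m\ge n$ is exponentially ill conditioned.

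## 1 Introduction

The subject of this paper is the T-congruence Sylvester equation

$$\mathcal L(X):=AX+X^{\mathrm T}B=C, \tag{1}$$

with data $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{m\times m}$ and unknown $X\in\mathbb R^{n\times m}$. It arises in the perturbation theory of palindromic eigenvalue problems [1].

The square case is well understood. De Terán and Dopico [2] compute the solution in $O(n^3)$ operations when it is unique, and De Terán et al. [3] extended this to nonsingular systems of two-term equations. Oozawa et al. [4] related the square equation to the Lyapunov equation. For rectangular coefficients, solvability criteria are given in [5], and Satake et al. obtained the following transformation, together with a companion for $m\le n$.

**Theorem 1** ([6, Section 3.1]). *Let $m\ge n$. Suppose that $B^{\mathrm T}=SA$ for a matrix $S\in\mathbb R^{m\times m}$ whose eigenvalues satisfy $\lambda_i\lambda_j\ne1$ for all $i,j$. Then (1) has the same solutions as*

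$$AX-B^{\mathrm T}XS^{\mathrm T}=C-(SC)^{\mathrm T}. \tag{2}$$

The value of Theorem 1 is that it makes the theory and solvers of two-term equations available for (1). A version for the conjugate transpose is given in [7].

However, (1) is inconsistent for almost every $C$ when $m>n$, and its solution is never unique when $m<n$. The natural object to compute is therefore $\mathcal L^\dagger C$, the least-squares solution of minimum norm. The transformations above are not orthogonal and need not preserve it. Direct least-squares formulas are known for $AX+YB=C$ [8] and for $AXB+CYD=F$ [9]. For (1) and for rectangular two-term equations, the general methods known to us that avoid the Kronecker matrix are approximate or iterative (see, e.g., [10, 11]). This raises the question of whether a better transformation can supply a cubic-time method.

We show that the least-squares problem is as hard as the multiterm Sylvester equation

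$$\mathcal K(Z):=\sum_{l=1}^pF_lZG_l^{\mathrm T}=H,\qquad F_l\in\mathbb R^{k\times k},\quad G_l\in\mathbb R^{N\times N}. \tag{3}$$

To our knowledge, no general cubic-time method for (3) is available when $p\ge3$; see the surveys [12, 13]. Our results are as follows.

- **Equivalence** (Theorem 10, the main result). Nonsingular multiterm equations with any fixed number of terms, full-rank overdetermined equations (1), full-rank underdetermined equations (1), and least squares for $AX-XB=C$ all reduce to one another at cubic cost. Even approximating the least residual of (1) within a factor $\kappa^\theta$, where $\kappa$ bounds the condition number and $\theta<1/2$, suffices to solve (3).
- **No finite transformation** (Theorem 12). Consider finite methods that respect direct sums and are built from algebraic matrix factorizations and triangular matrix equations. Without additional scalar parameters, such a method needs an equation with $\Omega(m^2)$ terms to produce $\mathcal L^\dagger C$ in the worst case. With two-term equations only, it needs $\Omega(m)$ parameters.
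- **Conditioning** (Theorem 13). For some equations with condition number $O(n)$, equation (2) has condition number $\Omega(2^{n/3})$ for every choice of $S$.

The first result is a completeness theorem in the spirit of Kyng and Zhang [14], who treated other classes of structured linear systems. It is not an unconditional lower bound on the number of operations.

Section 2 prepares three lemmas, Section 3 proves the results, and Section 4 summarizes them.

We write $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix, or the norm of an operator induced by $\|\cdot\|_F$. Direct sums are denoted by $\oplus$ and coordinate vectors by $e_i$. The condition numbers are

$$\kappa(\mathcal L):=(\|A\|+\|B\|)\|\mathcal L^\dagger\|,\qquad \kappa(\mathcal K):=\Big(\sum_l\|F_l\|\|G_l\|\Big)\|\mathcal K^{-1}\|.$$

The first formula is also used for the operator $X\mapsto AX-XB$.

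## 2 Preliminaries

For a matrix $Y$ partitioned into $k\times N$ blocks, $[Y]_{ab}$ denotes the $(a,b)$ block.

We begin with a family of equations (1) whose range can be described explicitly. Let $q\ge2$, and let $\mu_1,\dots,\mu_q$ be distinct nonzero rational numbers in $[-\frac12,\frac12]$. Put

$$M:=\operatorname{diag}(\mu_1,\dots,\mu_q),\qquad E:=[e_1-e_q,\dots,e_{q-1}-e_q]\in\mathbb R^{q\times(q-1)},$$

and write $M_j:=M\otimes I_j$ and $E_j:=E\otimes I_j$. For nonsingular $P\in\mathbb R^{qk\times qk}$ and $Q\in\mathbb R^{qN\times qN}$, define

$$A:=P^{-1}E_k\oplus Q^{-1}M_N,\qquad B^{\mathrm T}:=P^{-1}M_kE_k\oplus Q^{-1}. \tag{4}$$

Here $m=q(k+N)$ and $n=m-k$. Partition $R\in\mathbb R^{m\times m}$ as $(R_{ij})_{i,j=1,2}$, with diagonal blocks of orders $qk$ and $qN$, and set

$$\Theta_a(R):=\big[P(R_{21}^{\mathrm T}-\mu_aR_{12})Q^{\mathrm T}\big]_{aa}\qquad(1\le a\le q).$$

**Lemma 2.** *For the coefficients (4), the following hold.*

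1. *$\mathcal L$ is injective. With $U:=P^{-1}\oplus Q^{-1}$, we have $\|\mathcal L^\dagger\|\le c\|U\|\|U^{-1}\|^2$, where $c$ depends only on $M$.*
2. *Every $R$ in the range of $\mathcal L$ satisfies $\Theta_a(R)=0$ for all $a$. The converse holds when $R_{11}=0$ and $R_{22}=0$.*

**Proof.** Let $\mathcal L_0$ be the operator for $P=I$ and $Q=I$. Since $\mathcal L(X)=U\mathcal L_0(XU^{-\mathrm T})U^{\mathrm T}$, it suffices to treat $\mathcal L_0$.

Partition $X$ conformally and put $Y_j:=E_kX_{1j}$. Then $\|Y_j\|_F\ge\|X_{1j}\|_F$, and $Y_2$ ranges over the matrices with $\sum_a[Y_2]_{ab}=0$ for all $b$. The equation $\mathcal L_0(X)=R$ reads

$$\begin{aligned}R_{11}&=Y_1+Y_1^{\mathrm T}M_k,& R_{12}&=Y_2+X_{21}^{\mathrm T},\\ R_{21}&=M_NX_{21}+Y_2^{\mathrm T}M_k,& R_{22}&=M_NX_{22}+X_{22}^{\mathrm T}.\end{aligned}$$

As $\|M\|\le\frac12$, we have $\|Y_1\|_F\le2\|R_{11}\|_F$ and $\|X_{22}\|_F\le2\|R_{22}\|_F$. The two off-diagonal equations are equivalent to $X_{21}^{\mathrm T}=R_{12}-Y_2$ together with

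$$(\mu_a-\mu_b)[Y_2]_{ab}=[R_{21}^{\mathrm T}-\mu_bR_{12}]_{ab}\qquad(1\le a,b\le q).$$

The equations with $a=b$ say that $\Theta_a(R)=0$. Those with $a\ne b$ determine the off-diagonal blocks of $Y_2$, and the zero column sums then determine its diagonal blocks. The resulting bounds depend only on $M$. Both claims follow. ∎

Next we rewrite (3) as a system of one-term equations. The device comes from the theory of vector spaces with distinguished subspaces (cf. [15]). Let $p\ge2$. For $W\in\mathbb R^{pk\times pN}$, consider

$$\begin{aligned}
[W]_{ij}&=0&&(i\ne j),\\
[W]_{ii}-[W]_{i1}+[W]_{1i}-[W]_{11}&=0&&(2\le i\le p),\\
[F_1,\dots,F_p]\,W\,[G_1,\dots,G_p]^{\mathrm T}&=H.
\end{aligned}$$

The left-hand side of the second line is $((e_i+e_1)^{\mathrm T}\otimes I_k)W((e_i-e_1)\otimes I_N)$. Hence the system has the form

$$P_aWQ_a^{\mathrm T}=H_a\qquad(1\le a\le p^2). \tag{5}$$

We list first the equations $[W]_{12}=0,\ [W]_{23}=0,\dots,[W]_{p1}=0$. Stacking $P_1,\dots,P_p$ then gives a permutation matrix, and so does stacking $Q_1,\dots,Q_p$.

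**Lemma 3.** *Let $\|F_l\|,\|G_l\|\le1$, let $\mathcal K$ be nonsingular, and put $Z:=\mathcal K^{-1}(H)$. Then $W=I_p\otimes Z$ solves (5). If any $W$ satisfies $\|P_aWQ_a^{\mathrm T}-H_a\|_F\le\rho$ for all $a$, then*

$$\|[W]_{11}-Z\|_F\le2p^2\|\mathcal K^{-1}\|\rho .$$

**Proof.** The first claim follows by substitution. For the second, $\|[W]_{ij}\|_F\le\rho$ for $i\ne j$, and hence $\|[W]_{ii}-[W]_{11}\|_F\le3\rho$. The last equation of the system gives

$$\|\mathcal K([W]_{11})-H\|_F\le\big(1+p(p-1)+3(p-1)\big)\rho\le2p^2\rho.\qquad∎$$

Finally, we recall standard facts from algebra, needed only in Section 3.4.

**Lemma 4** (see [16, 17, 18]).

1. *A valuation extends to any algebraic field extension. If it is zero on the nonzero elements of a subfield, it is zero on all nonzero elements algebraic over that subfield.*
2. *In an integral ring extension, two nested prime ideals with the same contraction are equal.*
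3. *A polynomial that is irreducible over an algebraically closed field remains irreducible over every extension field.*
4. *In characteristic zero, the determinant of a symmetric matrix of indeterminates is irreducible.*

## 3 Main results

Sections 3.1 and 3.2 reduce (3) to the overdetermined and underdetermined cases of (1), and Section 3.3 proves the equivalence. Sections 3.4 and 3.5 give the unconditional obstructions. In Sections 3.1–3.3, $c$ denotes a constant that depends only on $p$ and may change from line to line.

### 3.1 The case $m>n$

In the following construction, the solution of a multiterm equation appears, up to a small error, as a block of the least-squares residual.

**Theorem 5.** *Let (3) be nonsingular, with $p\ge2$, $\|F_l\|,\|G_l\|\le1$, and solution $Z$. Let $0<\varepsilon\le1$, $m:=2p^2(k+N)$ and $n:=m-k$. In $O(m^3)$ operations one can construct an equation (1) such that $\mathcal L$ is injective and*

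$$\kappa(\mathcal L)\le c\varepsilon^{-2},\qquad\|C\|_F\le c\varepsilon^{-2}\|Z\|_F,\qquad\min_X\|C-\mathcal L(X)\|_F\le\sqrt p\,\|Z\|_F. \tag{6}$$

*Moreover, for every $X$, the residual $R:=C-\mathcal L(X)$ satisfies*

$$\big\|[R_{21}^{\mathrm T}]_{11}-Z\big\|_F\le c\,\varepsilon\,\|\mathcal K^{-1}\|\,\|R\|_F. \tag{7}$$

**Proof.** We first construct the equation, then bound its least residual, and finally examine an arbitrary residual.

Let $q:=2p^2$, and list the system (5) twice by setting

$$(P_{a+p^2},Q_{a+p^2},H_{a+p^2}):=(P_a,Q_a,H_a),\qquad\mu_a:=\frac aq,\qquad\mu_{a+p^2}:=-\frac aq\qquad(1\le a\le p^2).$$

Define

$$P:=\left[\begin{array}{c|c}\begin{matrix}P_1\\ \vdots\\ P_q\end{matrix}&\begin{matrix}0\\ \varepsilon I_{(q-p)k}\end{matrix}\end{array}\right],\qquad Q:=\left[\begin{array}{c|c}\begin{matrix}Q_1\\ \vdots\\ Q_q\end{matrix}&\begin{matrix}0\\ \varepsilon I_{(q-p)N}\end{matrix}\end{array}\right].$$

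Each of these matrices is block lower triangular, with a permutation matrix and $\varepsilon I$ on the diagonal. Thus $\|P\|,\|Q\|\le c$ and $\|P^{-1}\|,\|Q^{-1}\|\le c/\varepsilon$.

Take $A$ and $B$ from (4). Let $C$ be zero except for

$$C_{21}^{\mathrm T}:=P^{-1}(H_1\oplus\dots\oplus H_q)Q^{-\mathrm T},$$

so that $\Theta_a(C)=H_a$. Lemma 2(1) gives injectivity and $\|\mathcal L^\dagger\|\le c/\varepsilon$. Since $\|A\|+\|B\|\le c/\varepsilon$ and $\|H\|_F\le p\|Z\|_F$, the first two bounds in (6) follow.

Let $R^\ast$ be zero except that the leading $pk\times pN$ block of $(R^\ast_{21})^{\mathrm T}$ is $I_p\otimes Z$. By Lemma 3,

$$\Theta_a(R^\ast)=P_a(I_p\otimes Z)Q_a^{\mathrm T}=H_a.$$

Hence $C-R^\ast$ lies in the range of $\mathcal L$ by Lemma 2(2). As $\|R^\ast\|_F=\sqrt p\,\|Z\|_F$, the third bound in (6) follows.

Now let $R$ be any residual. Lemma 2(2) gives $\Theta_a(R)=H_a$. Let $W$ and $W'$ be the leading $pk\times pN$ blocks of $R_{21}^{\mathrm T}$ and $R_{12}$. Every other entry of these two matrices enters $\Theta_a(R)$ with a factor $\varepsilon$ or $\varepsilon^2$. Therefore

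$$\|P_a(W-\mu_aW')Q_a^{\mathrm T}-H_a\|_F\le c\varepsilon\|R\|_F\qquad(1\le a\le q).$$

Averaging over the indices $a$ and $a+p^2$ cancels $W'$. Thus $W$ satisfies the hypothesis of Lemma 3 with $\rho=c\varepsilon\|R\|_F$, which proves (7). ∎

These equations satisfy the hypothesis of Theorem 1. Indeed, let $\mathbf 1$ be the vector of ones and put $M':=M+\mathbf 1\mathbf 1^{\mathrm T}/(4q)$. Then $M'E=ME$ and $\|M'\|<1$, and $M'$ shares no eigenvalue with $M$. Hence one may take $S=P^{-1}(M'\otimes I_k)P\oplus Q^{-1}M_N^{-1}Q$.

The construction also applies to the ordinary Sylvester equation.

**Corollary 6.** *With the notation of the preceding proof, let*

$$\mathcal S(X):=(P^{-1}M_kP)X-X(Q^{\mathrm T}M_NQ^{-\mathrm T}),\qquad\hat C:=C_{21}^{\mathrm T}.$$

*Then $\kappa(\mathcal S)\le c\varepsilon^{-3}$ and $\min_X\|\hat C-\mathcal S(X)\|_F\le\sqrt p\,\|Z\|_F$. Every residual $Y:=\hat C-\mathcal S(X)$ satisfies $\|[Y]_{11}-Z\|_F\le c\varepsilon\|\mathcal K^{-1}\|\|Y\|_F$.*

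**Proof.** With $\tilde X:=PXQ^{\mathrm T}$, we have $P\mathcal S(X)Q^{\mathrm T}=M_k\tilde X-\tilde XM_N$. So the range of $\mathcal S$ consists of the matrices $Y$ with $[PYQ^{\mathrm T}]_{aa}=0$ for all $a$. Each such $Y$ has a preimage of norm at most $c\varepsilon^{-2}\|Y\|_F$, which bounds $\kappa(\mathcal S)$.

The residuals are exactly the matrices $Y$ with $[PYQ^{\mathrm T}]_{aa}=H_a$ for all $a$. One of them is $(R^\ast_{21})^{\mathrm T}$. The leading $pk\times pN$ block of any of them satisfies the hypothesis of Lemma 3 with $\rho=c\varepsilon\|Y\|_F$. ∎

### 3.2 The case $m<n$

We now transform an overdetermined equation into an underdetermined one by an orthogonal construction. It is a metric version of the reflection functors of [19].

Let $m>n$ and let $\mathcal L$ be injective. Then $V:=\begin{bmatrix}A\\B^{\mathrm T}\end{bmatrix}$ has full column rank. Choose

$$V'=\begin{bmatrix}A'\\-B'^{\mathrm T}\end{bmatrix}\in\mathbb R^{2m\times(2m-n)}$$

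whose columns are an orthonormal basis of $\ker V^{\mathrm T}$. Put $\mathcal L'(X'):=A'X'+X'^{\mathrm T}B'$. The corresponding equation is underdetermined because $2m-n>m$.

**Theorem 7.** *The operator $\mathcal L'$ is surjective, and $\kappa(\mathcal L')\le2\kappa(\mathcal L)$. With $X_0':=A'^{\mathrm T}C-B'C^{\mathrm T}$ and $C':=\mathcal L'(X_0')$, the least-squares residual of (1) is*

$$C-\mathcal L\mathcal L^\dagger C=A'\big(X_0'-\mathcal L'^\dagger C'\big). \tag{8}$$

**Proof.** Define $\iota_\pm R:=\frac1{\sqrt2}\begin{bmatrix}R\\\pm R^{\mathrm T}\end{bmatrix}$. These are isometries from $\mathbb R^{m\times m}$ onto orthogonal complementary subspaces of $\mathbb R^{2m\times m}$. Regarding matrices as left multiplications, and writing $^*$ for the adjoint, we have

$$\mathcal L=\sqrt2\,\iota_+^*V,\qquad\mathcal L'=\sqrt2\,\iota_-^*V'.$$

Let $V=V_0T$ be a thin QR factorization and put $\mathcal M:=\iota_-^*V_0$. Then

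$$(\mathcal LT^{-1})^*(\mathcal LT^{-1})=2(I-\mathcal M^*\mathcal M),\qquad\mathcal L'\mathcal L'^*=2(I-\mathcal M\mathcal M^*).$$

These operators have the same smallest eigenvalue. Hence $\mathcal L'$ is surjective and $\|\mathcal L'^\dagger\|\le\|T\|\|\mathcal L^\dagger\|\le\kappa(\mathcal L)$. Since $\|A'\|,\|B'\|\le1$, the bound on $\kappa(\mathcal L')$ follows.

The least-squares residual is the point of $\ker\mathcal L^*$ nearest to $C$. A matrix $R$ lies in $\ker\mathcal L^*$ if and only if $\sqrt2\,\iota_+R=V'X'$ for some $X'$. This means that $R=A'X'$ with $X'\in\ker\mathcal L'$. For such a pair,

$$2\|C-R\|_F^2=\|\sqrt2\,\iota_+C-V'X'\|_F^2=\|X_0'-X'\|_F^2+\text{const}.$$

The minimizer is the orthogonal projection of $X_0'$ onto $\ker\mathcal L'$, namely $X_0'-\mathcal L'^\dagger C'$. ∎

### 3.3 Equivalence with the multiterm equation

For the converse reduction, we combine Tikhonov regularization with the familiar device of treating $X^{\mathrm T}$ as a second unknown (see, e.g., [3]).

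**Proposition 8.** *Let $m,n$ be arbitrary, $\|A\|+\|B\|\le1$, and $0<\delta\le1$. There is an explicit nonsingular equation (3) with eight terms, $k=N=m+n$ and $\kappa(\mathcal K)=O(1/\delta)$, whose solution is $\begin{bmatrix}0&X_\delta\\X_\delta^{\mathrm T}&0\end{bmatrix}$, where*

$$\|X_\delta-\mathcal L^\dagger C\|_F\le\delta\|\mathcal L^\dagger\|^2\|\mathcal L^\dagger C\|_F.$$

**Proof.** The strictly convex function

$$\|AX+YB-C\|_F^2+\|B^{\mathrm T}X+YA^{\mathrm T}-C^{\mathrm T}\|_F^2+\delta\|X\|_F^2+\delta\|Y\|_F^2$$

is invariant under $(X,Y)\mapsto(Y^{\mathrm T},X^{\mathrm T})$. Its minimizer is therefore $(X_\delta,X_\delta^{\mathrm T})$, where $X_\delta=(\mathcal L^*\mathcal L+\delta I)^{-1}\mathcal L^*C$. The error bound follows from the singular value decomposition of $\mathcal L$.

With $\Sigma:=A^{\mathrm T}A+BB^{\mathrm T}+\delta I$, the normal equations are

$$\begin{aligned}\Sigma X+A^{\mathrm T}YB+BYA^{\mathrm T}&=A^{\mathrm T}C+BC^{\mathrm T},\\Y\Sigma+AXB^{\mathrm T}+B^{\mathrm T}XA&=CB^{\mathrm T}+C^{\mathrm T}A.\end{aligned}$$

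Regard them as the off-diagonal blocks of an equation for $Z=\begin{bmatrix}Z_{11}&X\\Y&Z_{22}\end{bmatrix}$, and use $Z_{11}=0$ and $Z_{22}=0$ as the diagonal blocks. This gives eight terms with coefficients of norm $O(1)$. The operator is symmetric, and its eigenvalues are at least $\delta$. ∎

**Definition 9.** A problem *has exponent $\beta$* if there is an algorithm with the following property. It receives data of dimensions at most $d$, a bound $K\ge1$ on the condition number, and $\eta\in(0,\frac12)$. It returns the solution with relative Frobenius error at most $\eta$, using $O(d^\beta\log^{O(1)}(dK/\eta))$ real arithmetic operations and square roots.

**Theorem 10.** *For every $\beta\ge3$, the following statements are equivalent.*

- *(a) For every fixed $p$, solving nonsingular equations (3) has exponent $\beta$.*
- *(b) Computing the least-squares solution of (1), for $m>n$ and injective $\mathcal L$, has exponent $\beta$.*
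- *(c) Computing the minimum-norm solution of (1), for $m<n$ and surjective $\mathcal L$, has exponent $\beta$.*
- *(d) Computing the minimum-norm least-squares solution of $AX-XB=C$, for square $A$ and $B$, has exponent $\beta$.*

*Moreover, fix $\alpha\ge0$ and $0\le\theta<\frac12$. Statement (a) already follows if an algorithm of the cost in (b) returns a matrix whose residual norm is at most $d^\alpha K^\theta$ times the minimum.*

**Proof.** Assume (a). Divide (1) by $\|A\|_F+\|B\|_F$, so that $\|\mathcal L^\dagger\|\le\sqrt d\,K$. Apply Proposition 8 with $\delta=\eta/(3dK^2)$, and solve the resulting equation to accuracy $\eta/3$. This proves (b) and (c). Statement (d) follows in the same way from the regularized normal equation

$$(A^{\mathrm T}A+\delta I)X-A^{\mathrm T}XB-AXB^{\mathrm T}+XBB^{\mathrm T}=A^{\mathrm T}C-CB^{\mathrm T}.$$

Conversely, let (3) be given. We may assume $p\ge2$. After scaling by Frobenius norms, we may also assume $\|F_l\|,\|G_l\|\le1$ and $\|\mathcal K^{-1}\|\le dK$. Apply Theorem 5, with $\varepsilon$ to be chosen.

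Under (b), compute $X$ with relative error $\varepsilon^4$. By (6),

$$\|C-\mathcal L(X)\|_F\le\sqrt p\,\|Z\|_F+\varepsilon^4\kappa(\mathcal L)\|C\|_F\le c\|Z\|_F .$$

Hence (7) yields $Z$ with relative error at most $cdK\varepsilon$. Under (d), Corollary 6 with accuracy $\varepsilon^5$ gives the same bound.

Under (c), compute $\mathcal L'^\dagger C'$ in Theorem 7 with relative error $\varepsilon^3$. We have $\|\mathcal L'^\dagger C'\|_F\le\|X_0'\|_F\le\sqrt2\|C\|_F$. Thus (8) gives the least-squares residual with error at most $c\varepsilon\|Z\|_F$. By (6) and (7), we again obtain $Z$ with relative error at most $cdK\varepsilon$.

Under the last hypothesis, run the algorithm with the condition number bound $c\varepsilon^{-2}$. Then (6) and (7) give a relative error $O(d^{1+\alpha}K\varepsilon^{1-2\theta})$.

In each case the error is at most $\eta$ for some $\varepsilon$ with $1/\varepsilon$ polynomial in $dK/\eta$. The dimensions grow by a constant factor, and the remaining work is $O(d^3)$. This proves (a). ∎

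### 3.4 Nonexistence of a finite transformation

Theorem 10 compares operation counts. We now prove an unconditional statement about the form of a method. The transformations of [4, 6] with the Moore–Penrose choices, and the Schur-based solvers applied afterwards, can be carried out on each summand separately when $A$ and $B$ are direct sums. The following definition isolates this property.

**Definition 11.** Let $A=A_1\oplus\dots\oplus A_b$ and $B=B_1\oplus\dots\oplus B_b$ conformally, and let $\tau_1,\dots,\tau_s\in\mathbb C$. A complex matrix is *admissible* if it is a direct sum of $b$ blocks, of any sizes, such that the entries of the $i$th block are algebraic over the field generated by $\tau_1,\dots,\tau_s$ and the entries of $A_i$ and $B_i$.

A *$t$-term transformation with $s$ parameters* is a finite sequence of $b\times b$ block matrices that starts with $C$. Each later member is obtained from earlier members $X',X''$ by one of the following steps, with conformal partitions.

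- (T1) Form $X'+X''$, $X'^{\mathrm T}$, or $FX'G$ with $F,G$ admissible.
- (T2) Solve a nonsingular equation $\sum_{l=1}^tF_lXG_l=X'$, where the $F_l,G_l$ are admissible with square blocks and all $G_l$ are upper triangular.

There is no bound on the number of steps or on the sizes of the blocks. The parameters may depend on $A,B,C$ in any way; they account for shifts and step lengths. For real parameters, admissibility is preserved by products, transposes and Moore–Penrose inverses, and the factors of QR, singular value and generalized Schur decompositions can be chosen admissible. In particular, $t=2$ covers all nonsingular Lyapunov and generalized Sylvester equations with admissible square coefficients.

**Theorem 12.** *Let $q\ge2$ and $r\ge1$. There is an equation (1) with $m=2qr$, $n=m-r$, injective $\mathcal L$, and $2r$ summands, with the following property. If a $t$-term transformation with fewer than $r$ parameters produces its least-squares solution, then*

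$$t\ge\frac{q(q-1)}2.$$

*The same holds for the minimum-norm solution of an equation with $n=m+r$ and surjective $\mathcal L$.*

Thus, without parameters, two-term equations already fail for $(m,n)=(6,5)$.

**Proof.** The idea is that the solution requires division by a certain determinant $\Delta$, which no step with small $t$ can perform. Assume $t<q(q-1)/2$.

*Step 1: the equation.* Take the direct sum of $r$ copies of (4) with $k=N=1$ and lower triangular matrices $P_\nu,Q_\nu$ $(1\le\nu\le r)$. Choose their lower triangular entries and all entries of $C$ to be real numbers that are algebraically independent over $\mathbb Q$. Up to permutations, this is (4) with $k=N=r$, so $\mathcal L$ is injective.

The least-squares residual is obtained from the least-squares solution by steps (T1). In Theorem 7 we may choose $A',B'$ summand by summand, with entries algebraic over those of the corresponding summands of $A,B$. Then $C'$ is obtained from $C$ by steps (T1), and by (8) the residual is obtained from $C$ and $\mathcal L'^\dagger C'$ in the same way. For both claims it therefore suffices to show that the residual cannot be produced.

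Let $\mathbb F_0\subset\mathbb C$ be the algebraic closure of $\mathbb Q(\tau_1,\dots,\tau_s)$. For each $\nu$, group together the free entries of $P_\nu,Q_\nu$ and the entries of the blocks of $C$ in positions $(2\nu-1,2\nu)$ and $(2\nu,2\nu-1)$. Adjoining the parameters lowers the total transcendence degree of these $r$ groups by at most $s<r$. Hence some group remains algebraically independent over $\mathbb F_0$.

Fix such a $\nu$ and drop the subscript. Let $\mathbf c$ be the vector of entries of the two selected blocks of $C$. Put $g:=PP^{\mathrm T}$ and $h:=QQ^{\mathrm T}$. By the Cholesky formulas, $P$ and $Q$ are algebraic over the entries of $g$ and $h$, respectively. So the $g_{ab},h_{ab}$ with $a\le b$ are algebraically independent over $\mathbb F_0$.

Let $\mathbb F_1,\mathbb F_2,\mathbb F\subset\mathbb C$ be the algebraic closures of $\mathbb F_0(g)$, $\mathbb F_0(h)$ and $\mathbb F_0(g,h)$. Blocks $2\nu-1$ and $2\nu$ of an admissible matrix have entries in $\mathbb F_1$ and $\mathbb F_2$, respectively. The entries of $\mathbf c$ are linearly independent over $\mathbb F$.

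*Step 2: a valuation.* Define

$$\Gamma:=\big((1+\mu_a\mu_b)g_{ab}h_{ab}\big)_{a,b=1}^q,\qquad\Delta:=\det\Gamma .$$

As an element of $\mathbb F_2[g]$, $\Delta$ is a symmetric determinant with rescaled variables, and so is irreducible. Its coefficients are constant multiples of monomials in $h$. Those of $g_{11}\cdots g_{qq}$ and $g_{12}g_{23}\cdots g_{q1}$ are nonzero and coprime. By Gauss's lemma, $\Delta$ is also irreducible in $\mathbb F_0[g,h]$.

Extend the $\Delta$-adic valuation of $\mathbb F_0(g,h)$ to a valuation $v$ of $\mathbb F$, and put $\mathcal O:=\{x\in\mathbb F:v(x)\ge0\}$. The polynomial $\Delta$ divides no nonzero polynomial in $g$ alone or in $h$ alone. Hence $\mathbb F_1,\mathbb F_2\subset\mathcal O$ by Lemma 4(1). Moreover,

$$\{\pi\in\mathbb F_2[g]:v(\pi)>0\}=\Delta\,\mathbb F_2[g]. \tag{9}$$

Indeed, these are nested prime ideals, and both contract to $\Delta\,\mathbb F_0(h)[g]$, so Lemma 4(2) applies.

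*Step 3: the possible divisors.* We claim that $v(f)=0$ whenever

$$0\ne f\in\mathbb F_1[\beta_1,\dots,\beta_t],\qquad\beta_1,\dots,\beta_t\in\mathbb F_2.$$

Let $\mathbb E\subset\mathbb F_2$ be the algebraic closure of $\mathbb F_0(\beta_1,\dots,\beta_t)$. The element $f$ lies in $\mathcal O$ and is algebraic over $\mathbb E(g)$. Thus

$$\pi_0+\pi_1f+\dots+\pi_uf^u=0$$

for some $\pi_i\in\mathbb E[g]$ with $\pi_0\ne0$. If $v(f)>0$, then $v(\pi_0)>0$, and $\Delta$ divides $\pi_0$ by (9). By Lemma 4(3), $\Delta$ is then an $\mathbb F_2$-multiple of a polynomial in $\mathbb E[g]$. So all ratios of its coefficients lie in $\mathbb E$.

Comparing the coefficients of $g_{ab}^2\prod_{j\ne a,b}g_{jj}$ and $\prod_jg_{jj}$, we obtain

$$\frac{h_{ab}^2}{h_{aa}h_{bb}}\in\mathbb E\qquad(a<b).$$

These $q(q-1)/2$ elements are algebraically independent over $\mathbb F_0$, whereas $\mathbb E$ has transcendence degree at most $t$. This contradiction proves the claim. By symmetry, it also holds with $\mathbb F_1$ and $\mathbb F_2$ interchanged.

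*Step 4: the contradiction.* We show by induction that the two selected blocks of each member of the transformation are obtained from $\mathbf c$ by a matrix over $\mathcal O$. This is clear for (T1).

An equation in (T2) splits into one nonsingular equation for each block position. Since the $G_l$ are triangular, the Kronecker matrix for position $(2\nu-1,2\nu)$ is block triangular. Its determinant is a product of nonzero factors

$$\det\Big(\sum_{l=1}^t\beta_lF_l^{(2\nu-1)}\Big),\qquad\beta_l\in\mathbb F_2,$$

where $F_l^{(2\nu-1)}$ is the indicated block of $F_l$. By Step 3 these factors are units of $\mathcal O$, so the inverse of the Kronecker matrix has entries in $\mathcal O$. Position $(2\nu,2\nu-1)$ is symmetric. This completes the induction.

Because $A$ and $B$ are block diagonal, the least-squares problem for the two selected blocks is decoupled from the rest. Let $\Theta$ be the matrix whose rows represent $\Theta_1,\dots,\Theta_q$ on these blocks. Direct calculation gives $\Theta\Theta^{\mathrm T}=\Gamma$. By Lemma 2(2), the selected blocks of the residual equal $\Pi\mathbf c$, where

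$$\Pi:=\Theta^{\mathrm T}\Gamma^{-1}\Theta.$$

Suppose that the transformation produces the residual. Since the entries of $\mathbf c$ are linearly independent over $\mathbb F$, the matrix $\Pi$ has entries in $\mathcal O$. Let $\Xi$ represent the map sending $y\in\mathbb R^q$ to the pair $R_{12}=0$, $R_{21}^{\mathrm T}=P^{-1}\operatorname{diag}(y)Q^{-\mathrm T}$. Then $\Xi$ has entries in $\mathcal O$, and $\Theta\Xi=I$. Hence $\Gamma^{-1}=\Xi^{\mathrm T}\Pi\,\Xi$ has entries in $\mathcal O$. This gives $1/\Delta\in\mathcal O$, contrary to $v(\Delta)>0$. ∎

### 3.5 Conditioning of the transformed equation

For consistent equations, Theorem 1 gives the correct solution in exact arithmetic, and there is freedom in the choice of $S$. The next theorem shows that this freedom is not enough to control the conditioning.

**Theorem 13.** *For every $k\ge1$ there are $A,B$ with $m=3k+1$, $n=3k$ and $\|A\|,\|B\|\le1$ such that $\mathcal L$ is injective, $\|\mathcal L^\dagger\|\le29k$, and the hypothesis of Theorem 1 can be met. For every $S$ with $B^{\mathrm T}=SA$, however, the operator $\mathcal G(X):=AX-B^{\mathrm T}XS^{\mathrm T}$ satisfies*

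$$\|\mathcal G\|\ge\tfrac34,\qquad\sigma_{\min}(\mathcal G)\le2^{-k-2}.$$

**Proof.** Let $J_0:=\begin{bmatrix}I_k\\0\end{bmatrix}$ and $J_1:=\begin{bmatrix}0\\I_k\end{bmatrix}$ be of size $(k+1)\times k$. Let $D\in\mathbb R^{2k\times2k}$ be zero except for $D_{j-1,j}=w_j$, where $w_j=4$ for $2\le j\le k+1$ and $w_j=1$ for $j\ge k+2$. Put

$$A_2:=\tfrac12I+\tfrac1{16}D^{\mathrm T},\qquad A:=J_0\oplus A_2,\qquad B^{\mathrm T}:=\big(\tfrac12J_0+\tfrac1{16}J_1\big)\oplus I_{2k}.$$

The singular values of $A_2$ lie in $[\frac14,\frac34]$. Let $\Omega$ be the cyclic shift with $\Omega J_0=J_1$. Then $S=(\frac12I+\frac1{16}\Omega)\oplus A_2^{-1}$ meets the hypothesis of Theorem 1, since its eigenvalues are $2$ and points of the circle $|z-\frac12|=\frac1{16}$.

We first bound $\mathcal L^\dagger$. Let $R=\mathcal L(X)$. The triangle inequality gives $\|X_{ii}\|_F\le4\|R_{ii}\|_F$ for $i=1,2$. For $Y:=X_{12}$, we have $R_{12}=J_0Y+X_{21}^{\mathrm T}$ and

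$$Z:=16(R_{21}^{\mathrm T}-R_{12}A_2^{\mathrm T})=J_1Y-J_0YD.$$

Number the rows of $Z$ from $0$ to $k$ and those of $Y$ from $1$ to $k$. With entries outside $Y$ taken to be zero, this reads

$$z_{ij}=y_{ij}-w_jy_{i+1,j-1}.$$

If $i+j\le2k$, solve along the antidiagonal starting from row $0$; this only divides by weights that are at least $1$. If $i+j>2k$, start from row $k$; this only uses weights of index at least $k+2$, which equal $1$.

In both cases $y_{ij}$ is a combination of at most $k$ entries of $Z$ on the same antidiagonal, with coefficients of modulus at most $1$. Hence $\|Y\|_F\le k\|Z\|_F$. With $\rho^2:=\|R_{12}\|_F^2+\|R_{21}\|_F^2$, it follows that $\|X_{12}\|_F\le20k\rho$ and $\|X_{21}\|_F\le21k\rho$. Therefore $\|X\|_F\le29k\|R\|_F$.

Now let $S$ be any matrix with $SA=B^{\mathrm T}$, and put $T:=16S-8I$. Then $Te_i=e_{i+1}$ for $i\le k$. In particular, the $(1,1)$ entry of $\mathcal G(e_1e_1^{\mathrm T})$ is $\frac34$, which gives the bound on $\|\mathcal G\|$.

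We claim that some complex $\zeta$ with $|\zeta|\le2$ satisfies

$$\sigma_{\min}(T-\zeta I)\le2^{1-k}. \tag{10}$$

This is clear if $T$ has an eigenvalue in that disc. Otherwise, $T^ke_1=e_{k+1}$ and Cauchy's estimate for the Taylor coefficients of $(T-\zeta I)^{-1}$ give

$$1\le\|T^{-k}\|\le2^{1-k}\max_{|\zeta|=2}\|(T-\zeta I)^{-1}\|,$$

which proves (10).

For this $\zeta$, the vector $x:=\sum_{j=1}^{k+1}(\zeta/4)^{j-1}e_j$ satisfies $(D-\zeta I)x=-\zeta(\zeta/4)^ke_{k+1}$. Hence $\sigma_{\min}(D^{\mathrm T}-\zeta I)\le2^{1-k}$ as well.

With $\lambda:=\frac12+\frac\zeta{16}$, there are therefore unit vectors $u,u'$ such that $(A-\lambda B^{\mathrm T})u$ and $(S-\lambda I)u'$ both have norm at most $2^{-k-3}$. Consequently,

$$\mathcal G(uu'^{\mathrm T})=(A-\lambda B^{\mathrm T})uu'^{\mathrm T}-B^{\mathrm T}u\big((S-\lambda I)u'\big)^{\mathrm T}$$

has Frobenius norm at most $2^{-k-2}$. A real operator and its complexification have the same singular values, so the proof is complete. ∎

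## 4 Conclusion

Table 1 compares the known transformations with the results of this paper. Under the conditions of [6], the solution set of the rectangular T-congruence Sylvester equation is described by a two-term equation. Its least-squares and minimum-norm solutions, in contrast, carry the full difficulty of the multiterm equation. A cubic-time method for either, in the sense of Definition 9, would give one for nonsingular equations with any fixed number of terms, and conversely.

**Table 1.** Counterparts of the equation $AX+X^{\mathrm T}B=C$.

| | $m>n$ | $m<n$ |
|---|---|---|
| Solution set, under the conditions of [6] | two-term equation | two-term equation |
| Computing $\mathcal L^\dagger C$ | equivalent to the multiterm equation (Ths. 5, 10) | equivalent to the multiterm equation (Ths. 7, 10) |
| Terms needed for $\mathcal L^\dagger C$ in Definition 11 (worst case, no parameters) | $\Omega(m^2)$ (Th. 12) | $\Omega(m^2)$ (Th. 12) |

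One question is left open. By Theorem 13, the transformation (2) cannot always preserve conditioning. We do not know whether some other method solves every consistent, full-rank, polynomially conditioned rectangular equation in nearly cubic time with polylogarithmic working precision.
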